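# A Mean-Field Theory of Multi-Epoch SGD for Fixed-Width Models on Data with Bounded Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove closed deterministic equations for stochastic gradient descent (SGD) that reuses its data. We assume a smooth Lipschitz loss that depends on $d$ weights through boundedly many linear projections, $O(d)$ independent datapoints, and a fixed schedule of polynomial length that spends total step size $O(1/d)$ on each datapoint. The inputs need only have norm $O(\sqrt d)$ and one-dimensional marginals with dimension-free moments. Their coordinates may be dependent and their labels arbitrary. The equations give expectations of smooth observables of train and test predictions to within $d^{-1/4+\varepsilon}$. In this setting we also obtain a non-perturbative formula for the generalization gap, a guarantee for estimating test loss from a single run, and a bound on the effect of merging small batches.

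## 1. Introduction

What happens when SGD meets a datapoint for the second time? Anonymous (n.d.) answer order by order in the learning rate. They record the schedule as a *spacetime*, a grid with one row per datapoint and one column per update, and they expand the test loss in diagrams drawn on that grid. The expansion assumes no special structure in the data. Its low orders suggest two principles: SGD descends on a landscape smoothed by its own noise, and overfitting is the action of a datapoint on itself.

When the number of weights is comparable to the number of datapoints, each datapoint moves its own prediction by order one, and low orders no longer suffice. Dynamical mean-field theory (DMFT) treats this regime. However, the rigorous versions we know assume Gaussian inputs, independent coordinates, or an invariance of the data matrix. These assumptions matter, because on structured data SGD departs from the Gaussian prediction (Refinetti et al., 2023).

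We prove a DMFT for multi-epoch training that replaces those assumptions by moment bounds. It makes both principles exact as $d\to\infty$, for smooth fixed-width models trained for bounded time. One theorem covers full-batch descent, singleton batches, fixed or reshuffled epochs, and curricula that mix data sources.

### 1.1. Overview of the mean-field approach

Suppose that update $t$ uses datapoint $n$, whose loss is $l_n$, with step size $w_{n,t}/d$. Our equations construct a Gaussian process $\phi_t$ in weight space, the *background*, and deterministic matrices $K_{t,s}$, the *propagator*. Neither depends on the sampled train set.

**Theorem** (Theorem 1, Informal)**.** *Under the assumptions of Section 2, a test point's predictions are distributed nearly as if the weights were $\phi_t$. Train point $n$'s predictions are distributed nearly as if the weights were*

$$\phi^n_t=\phi_t-\frac1d\sum_{s<t}w_{n,s}\,K_{t,s}\,\nabla l_n(\phi^n_s).$$

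Thus each row of the spacetime acts on itself nonlinearly, while the other rows supply only Gaussian noise and a linear response. The data are not replaced by Gaussian data: an input's projection onto $\mathbb E\phi_t$ keeps whatever law it has.

**Example 1.** Run full-batch descent with learning rate $\eta$ on $N$ independent copies of a datapoint $z$. Then $\phi_1$ has mean $\theta_0-\eta\,\mathbb E\nabla l_z(\theta_0)$ and covariance $\eta^2\,\mathbb E[\nabla l_z\nabla l_z^\top](\theta_0)/N$. The second step moves the mean by

$$-\eta\,\mathbb E\,\nabla l_z\Big(\phi_1-\frac\eta N\nabla l_z(\theta_0)\Big).$$

With a fresh second batch, the inner shift would be absent. Linearizing in the shift gives, to leading order in $\eta$, the tied diagram $\eta^2\,\mathbb E[\nabla^2l_z\nabla l_z]/N$ of the perturbative theory.

### 1.2. Why dependent coordinates do no harm

The weights fluctuate by order one in norm, but only by about $d^{-1/2}$ in each direction. The nonlinear response of the mean gradient to such a fluctuation has size about $|J|/d$, where $|J|$ is the Frobenius norm of the mean loss's third derivative. Moment bounds alone give $|J|=O(d^{3/4})$. So the mean gradient is affine in the fluctuation, up to an error of about $d^{-1/4}$. The proof extends this estimate to runs in which the weights depend on the datapoint being used.

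## 2. Background and Notation

### 2.1. Norm conventions

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|_{\rm op}$ for operator norms, and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. We fix constants $\kappa\ge1$ and $(\kappa_p)_{p\ge1}$ that do not depend on $d$.

### 2.2. Loss landscape

A *datapoint* is a random pair $z=(x,\ell)$, where $x\in\mathbb R^{k\times d}$, $\ell\in C^5(\mathbb R^k)$, and $k\le\kappa$. Its loss is $l_z(\theta)=\ell(x\theta)$. The label is part of $\ell$ and may depend on $x$ in any way.

**Definition 1** (Admissible Datapoints)**.** A datapoint is *admissible* when:

1. $|x|\le\kappa\sqrt d$ surely;
2. $\|xv\|_p\le\kappa_p|v|$ for all $v\in\mathbb R^d$ and $p\ge1$;
3. $|\ell(0)|$ and the derivatives of $\ell$ of orders $1$ through $5$ are surely at most $\kappa$.

Condition 2 holds for log-concave vectors, and for bounded-degree polynomial images of Gaussians, whose second moment matrix has bounded operator norm. It holds for Lipschitz images of Gaussians with bounded mean, and it is preserved by mixtures. Any law obeying it also obeys condition 1 after conditioning on a ball, with new constants.

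The model class includes multiclass logistic regression and tanh networks of fixed width and depth with cross-entropy loss. For a network, $x\theta$ lists the first layer's preactivations together with all remaining weights. By induction downward from the last layer, those remaining weights stay in a fixed ball under the schedules below. Cutting off the loss's dependence on them outside that ball gives condition 3 without changing SGD.

### 2.3. SGD terminology

The train set consists of independent admissible datapoints $z_1,\dots,z_N$, whose laws may differ. We write $l_n=l_{z_n}$. SGD starts at a deterministic $\theta_0$ with $|\theta_0|\le\kappa$ and iterates

$$\theta_{t+1}=\theta_t-\frac1d\sum_nw_{n,t}\nabla l_n(\theta_t),\qquad0\le t<T.\tag{1}$$

**Definition 2** (Spacetimes)**.** A *spacetime* is a deterministic array $w_{n,t}\ge0$ with $N\le\kappa d$, $T\le d^\kappa$, and $\sum_tw_{n,t}\le\kappa$ for every row $n$.

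For learning rate $\eta$ and batch size $B$, each used cell has $w_{n,t}=d\eta/B$. A bounded number of epochs with $\eta/B=O(1/d)$ therefore qualifies. Initializations and shuffles independent of the data are handled by conditioning.

### 2.4. Observables

A datapoint sees the path $x\theta=(x\theta_0,\dots,x\theta_T)$. For a function $F(g,z)$ of such a path $g$ and a datapoint, let $\partial_t$ denote differentiation in $g_t$, and set

$$\|F\|_*=\sup_z|F(0,z)|+\sum_{j=1}^3\sum_{t_1,\dots,t_j}\sup_{g,z}|\partial_{t_1}\cdots\partial_{t_j}F|.$$

The suprema run over $z$ obeying conditions 1 and 3. For example, the loss $\ell(g_t)$ has bounded norm.

## 3. Mean-Field Calculus for SGD

### 3.1. Recipe for the background

**Definition 3** (A Row's Action on Itself)**.** Given $d\times d$ matrices $K_{t,s}$ for $s<t$, define functions of $(g,z)$ recursively by

$$U^n_t=g_t-\sum_{s<t}w_{n,s}\,\frac{xK_{t,s}x^\top}{d}\,\Psi^n_s,\qquad\Psi^n_t=\nabla\ell(U^n_t).\tag{2}$$

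In the notation of Section 1.1, $U^n_t(x_n\phi,z_n)=x_n\phi^n_t$.

**Definition 4** (The Background)**.** Let $\phi$ be a Gaussian process in $\mathbb R^d$, independent of all datapoints, with means $m_t$ and covariances $V_{t,s}$. Evaluating $\Psi^n$ at $(x_n\phi,z_n)$, define effective gradients, Hessians, and noise moments:

$$G^n_t=\mathbb E[x_n^\top\Psi^n_t],\qquad H^n_{t,u}=\mathbb E[x_n^\top(\partial_u\Psi^n_t)x_n],\qquad C^n_{a,b}=\mathbb E[x_n^\top\Psi^n_a\Psi_b^{n\top}x_n].$$

We require $m_0=\theta_0$, $K_{t+1,t}=I$, and

$$\begin{aligned}
m_{t+1}&=m_t-\frac1d\sum_nw_{n,t}G^n_t,\\
K_{t+1,s}&=K_{t,s}-\frac1d\sum_nw_{n,t}\sum_{s<u\le t}H^n_{t,u}K_{u,s}\qquad(s<t),\\
V_{t,s}&=\frac1{d^2}\sum_n\sum_{a<t,\ b<s}w_{n,a}w_{n,b}\,K_{t,a}C^n_{a,b}K_{s,b}^\top .
\end{aligned}\tag{3}$$

The quantities through time $t$ determine those at time $t+1$. Moreover, $V$ is a sum of second moment matrices and hence positive semidefinite. So (2) and (3) have exactly one solution.

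In diagram language, (2) collects the edges within a row, $K$ collects Hessian insertions along an edge, and $V$ collects noise loops. This reading only motivates the equations; the proof does not sum diagrams.

### 3.2. The recipe is asymptotically exact

**Theorem 1** (SGD as a Background Plus Self-Interaction)**.** *For each $\varepsilon>0$ there is $c=c(\varepsilon,\kappa,(\kappa_p))$ such that the following holds for every spacetime, every independent admissible train set, every admissible test point $z$ independent of the train set, and every $F$ with $\|F\|_*\le1$. Write $\rho=d^{-1/4+\varepsilon}$.*

*(a) Test points see the background:*

$$\Big\|\,\mathbb E[F(x\theta,z)\mid z]-\mathbb E[F(x\phi,z)\mid z]\,\Big\|_2\le c\rho .$$

*(b) Train points see the background and themselves. For every $n$,*

$$\Big\|\,\mathbb E[F(x_n\theta,z_n)\mid z_n]-\mathbb E[F(x_n\phi^n,z_n)\mid z_n]\,\Big\|_2\le c\rho .$$

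*(c) For every $t$, $|\mathbb E\theta_t-m_t|\le c\rho$.*

*(d) Averages concentrate over the draw of the train set. The standard deviation of $\mathbb E_zF(x\theta,z)$ is at most $cd^{-1/2+\varepsilon}$, and that of $\frac1N\sum_nF(x_n\theta,z_n)$ is at most $cd^\varepsilon N^{-1/2}$.*

Parts (a) and (b) condition on the datapoint, so they describe which examples are learned and which are memorized.

**Remark 1** (Second Moments Do Not Suffice)**.** Let $x$ be $\sqrt d$ times a uniformly random coordinate vector. Take $\ell(h)=-h$, $N=d$, $T=1$, $w=1$, and $\theta_0=0$. Then $\|xv\|_2=|v|$. Yet $x\theta_1$ converges in law to Poisson$(1)$, while $x\phi_1\sim\mathcal N(1,1)$.

**Remark 2** (Sampling with Replacement)**.** Sampling with replacement has unbounded row sums, but a cap brings it within reach. Take singleton batches, $\eta\le\kappa/d$, $T\le\kappa d$, and $d/\kappa\le N\le\kappa d$. Skip any update whose datapoint has already been used $L$ times. Theorem 1 applies to this capped run, with constants depending on $L$. For all train sets outside an event of probability $O(d^{-200})$, the cap changes each iterate by $O(L^{-1/2})$ in root mean square, uniformly in $d$ and $L$.

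## 4. Insights from the Equations

In this section the datapoints are also identically distributed, $N\ge d/\kappa$, and $l=\mathbb E\,l_z$ is the test loss.

### 4.1. Self-interaction determines overfitting

**Corollary 1** (A Non-Perturbative Generalization Gap)**.** *Let $\bar G^n_t$ be the average of $\nabla l_n$ on the segment from $\phi^n_t$ to $\phi_t$. For each $t$, up to an error $O(d^{-1/4+\varepsilon})$ in $L^2$,*

$$l(\theta_t)-\frac1N\sum_nl_n(\theta_t)=\frac1{Nd}\sum_n\sum_{s<t}w_{n,s}\,\mathbb E\big[\bar G_t^{n\top}K_{t,s}\nabla l_n(\phi^n_s)\big].$$

For a formal comparison, take full batches, freeze the gradients at a test minimum where they have covariance $C$, and put $K_{t,s}=(I-\eta H)^{t-s-1}$. The right side becomes $\operatorname{tr}[CH^{-1}(I-(I-\eta H)^t)]/N$, the discrete-time form of the stabilized Takeuchi criterion of Anonymous (n.d.). Corollary 1 needs no nearby minimum and remains valid when the gap has order one.

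### 4.2. One run reveals its own test loss

The self-interaction can be measured and removed without held-out data. Along the observed run, solve

$$\hat\delta^n_{t+1}=\hat\delta^n_t-\frac1d\sum_{j\ne n}w_{j,t}\nabla^2l_j(\theta_t)\hat\delta^n_t-\frac{w_{n,t}}d\nabla l_n(\theta_t),\qquad\hat\delta^n_0=0.$$

This is the approximate cross-validation recursion of Luo et al. (2023). Our estimates justify it for nonconvex losses with $N\asymp d$.

**Corollary 2** (Test Loss from the Train Set)**.** *For each $t$ and $\varepsilon>0$, with probability $1-O(d^{-\varepsilon})$,*

$$\Big|\frac1N\sum_nl_n(\theta_t-\hat\delta^n_t)-l(\theta_t)\Big|\le d^{-1/2+\varepsilon}.$$

### 4.3. A few large batches emulate many small ones

**Corollary 3** (The Effect of Batch Size)**.** *Partition the updates into consecutive blocks, each with total step size $\frac1d\sum_{n,t}w_{n,t}\le\mu$ and none using a datapoint twice. Merge each block into one update by adding its weights. With probability $1-O(d^{-200})$, this changes $\theta_T$ by $O(\mu^{1/8})$ in norm.*

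So in this regime, a number of updates per epoch that does not grow with $d$ reproduces singleton-batch SGD to any fixed accuracy. This is a pathwise form of the linear scaling rule (Goyal et al., 2017).

## 5. Related Work

High-dimensional limits of one-pass SGD go back to Saad & Solla (1995), and Ben Arous et al. (2022) give a general framework. Gheissari & Jagannath (2025) prove that these limits agree for Gaussian mixtures and mixtures of product measures, given delocalized initializations and class means. One-pass training never reuses a datapoint, so it has no memory terms $H^n_{t,u}$ with $u<t$.

For reused data, Agoritsas et al. (2018) and Mignacco et al. (2020) derived DMFT equations by methods from physics. The picture of one sample coupled to a Gaussian field and a response kernel belongs to that tradition. Proofs were given by Celentano et al. (2021) for gradient flow with i.i.d. entries, by Gerbelot et al. (2024) for boundedly many large batches of Gaussian data, and by Han (2025) for matrices with independent entries. Related results for message passing rest on invariances of the matrix (Dudeja et al., 2023).

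Closest to this paper, Fan & Wang (2026) treat multi-pass SGD with small batches; Nishiyama & Imaizumi (2026) treat its diffusion approximation. Fan and Wang assume isotropic inputs with independent coordinates and multi-index labels. We remove those assumptions, allow general schedules, and give a rate. They in turn allow losses of quadratic growth and separable regularizers, which we do not, and their kernels have fixed dimension.

For minimizers rather than trajectories, Montanari & Saeed (2022) prove Gaussian universality assuming that the relevant projections of the data are asymptotically normal. Mai & Liao (2025) describe its failure for linear factor mixtures, where a score is a non-Gaussian projection plus Gaussian noise. Malzahn & Opper (2001) used a Gaussian approximation over predictors to estimate learning curves on general data. Theorem 1 proves a dynamical counterpart of these pictures. For Gaussian linear models, Bellec & Tan (2024) estimate test loss along a trajectory.

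Our proof combines leave-one-out expansions (El Karoui et al., 2013), Stein's method for cavity fields (Chatterjee, 2010), and a submatrix bound of Guédon et al. (2017). The main new steps are stability and delocalization estimates that are uniform over spacetimes (Lemmas 3 and 4), and the linearization in Lemma 6, which takes the place of independence between coordinates.

## 6. Conclusion

For smooth fixed-width models under Definitions 1 and 2, the results answer three questions.

**What Does Multi-Epoch SGD Descend On?** Its mean weight follows the gradients $\mathbb E\nabla l_n(\phi^n_t)$. Each datapoint's loss is smoothed by the background and displaced by that datapoint's earlier updates.

**How Much Does It Overfit?** Corollary 1 gives the gap in terms of that displacement, and Corollary 2 measures it from one run.

**Can Large Batches Emulate Small Ones?** They can, provided each batch carries a small total step size and repeats no datapoint.

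### 6.1. Scope

The constants grow quickly with $\kappa$, so the theorem does not address long training or growing width. The smoothness and Lipschitz conditions exclude ReLU and linear least squares. The equations involve $d\times d$ matrices and expectations over the data law. We do not claim that the exponent $1/4$ is optimal.

### 6.2. Questions

**Question 1.** *How fast may the width $k$ grow before the background ceases to be Gaussian?*

**Question 2.** *Under which conditions on the landscape does Theorem 1 hold uniformly in the number of epochs?*

## References

Agoritsas, E., Biroli, G., Urbani, P., and Zamponi, F. Out-of-equilibrium dynamical mean-field equations for the perceptron model. *J. Phys. A*, 2018.

Anonymous. A space-time approach to analyzing stochastic gradient descent. *ICML submission*, n.d.

Bellec, P. and Tan, K. Uncertainty quantification for iterative algorithms in linear models with application to early stopping. *arXiv preprint*, 2024.

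Ben Arous, G., Gheissari, R., and Jagannath, A. High-dimensional limit theorems for SGD: Effective dynamics and critical scaling. *arXiv:2206.04030*, 2022.

Celentano, M., Cheng, C., and Montanari, A. The high-dimensional asymptotics of first order methods with random data. *arXiv preprint*, 2021.

Chatterjee, S. Spin glasses and Stein's method. *Probab. Theory Related Fields*, 2010.

Dudeja, R., Lu, Y., and Sen, S. Universality of approximate message passing with semirandom matrices. *Ann. Probab.*, 2023.

El Karoui, N., Bean, D., Bickel, P., Lim, C., and Yu, B. On robust regression with high-dimensional predictors. *PNAS*, 2013.

Fan, Z. and Wang, L. High-dimensional learning dynamics of multi-pass stochastic gradient descent in multi-index models. *arXiv:2601.21093*, 2026.

Gerbelot, C., Troiani, E., Mignacco, F., Krzakala, F., and Zdeborová, L. Rigorous dynamical mean-field theory for stochastic gradient descent methods. *SIAM J. Math. Data Sci.*, 2024.

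Gheissari, R. and Jagannath, A. Universality of high-dimensional scaling limits of stochastic gradient descent. *arXiv:2512.13634*, 2025.

Goyal, P., et al. Accurate, large minibatch SGD. *arXiv preprint*, 2017.

Guédon, O., Litvak, A., Pajor, A., and Tomczak-Jaegermann, N. On the interval of fluctuation of the singular values of random matrices. *J. Eur. Math. Soc.*, 2017. arXiv:1509.02322.

Han, Q. Entrywise dynamics and universality of general first order methods. *Ann. Statist.*, 2025.

Luo, Y., Ren, Z., and Barber, R. Iterative approximate cross-validation. *ICML*, 2023.

Mai, X. and Liao, Z. The breakdown of Gaussian universality in classification of high-dimensional linear factor mixtures. *ICLR*, 2025.

Malzahn, D. and Opper, M. A variational approach to learning curves. *NeurIPS*, 2001.

Mignacco, F., Krzakala, F., Urbani, P., and Zdeborová, L. Dynamical mean-field theory for stochastic gradient descent in Gaussian mixture classification. *NeurIPS*, 2020.

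Montanari, A. and Saeed, B. Universality of empirical risk minimization. *COLT*, 2022.

Nishiyama, S. and Imaizumi, M. High-dimensional limit of stochastic gradient flow via dynamical mean-field theory. *arXiv:2602.06320*, 2026.

Refinetti, M., Ingrosso, A., and Goldt, S. Neural networks trained with SGD learn distributions of increasing complexity. *ICML*, 2023.

Saad, D. and Solla, S. On-line learning in soft committee machines. *Phys. Rev. E*, 1995.

## Organization of Appendices

Appendix A shows that SGD is stable on typical train sets. Appendix B computes the effect of deleting one datapoint. Appendix C proves Theorem 1 and its consequences.

Throughout, $\lesssim$ hides constants depending only on $\varepsilon,\kappa,(\kappa_p)$; it never hides a power of $d$. We take $\varepsilon<1/4$ and $d$ large. We use the discrete Grönwall inequality in this form: for nonnegative sequences, if $p_t\lesssim q_t+\sum_{s<t}w_sp_s$ and $\sum_sw_s\lesssim1$, then $p_t\lesssim q_t+\sum_{s<t}w_sq_s$.

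## A. Stability

### A.1. Moment bounds

**Lemma 1.** *Let $z$ be admissible.*

*(a) For any random matrix $a$ with $k$ rows, $|\mathbb E[x^\top a]|\lesssim\|a\|_2$. If $a$ is $k\times k$, then $|\mathbb E[x^\top ax]|\lesssim\sqrt d\,\|a\|_2$ and $\|\mathbb E[x^\top ax]\|_{\rm op}\lesssim\|a\|_2$.*

*(b) If $B$ is a random linear map from $\mathbb R^d$ to a Euclidean space, independent of $z$, then $\|Bx^\top\|_2\lesssim\|B\|_2$. If $B$ is $d\times d$, then $\|xBx^\top\|_2\lesssim\sqrt d\,\|B\|_2$.*

*(c) If $y_1,y_2,y_3$ are rows of $x$ and $|a(z)|\le1$, then $|\mathbb E[a\,y_1\otimes y_2\otimes y_3]|\lesssim d^{3/4}$.*

*Proof.* For (a), pair each column with a unit vector and apply Cauchy–Schwarz. Then use $|x|\lesssim\sqrt d$ for the second claim and fourth moments for the third. For (b), apply the second moment bound to each row of $B$, and again use $|x|\lesssim\sqrt d$. For (c), let primes denote an independent copy. The squared norm is at most $\mathbb E\prod_i|y_i\cdot y_i'|$, and $\|y_i\cdot y_i'\|_3\lesssim\sqrt d$. ∎

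### A.2. Typical train sets are regular

Let $\mathsf G$ be the block matrix with blocks $\mathsf G_{ij}=x_ix_j^\top/d$ for $i\ne j$ and $\mathsf G_{ii}=0$. Call a set $S$ of train indices *regular* if the principal submatrices satisfy

$$\|\mathsf G_A\|_{\rm op}\le c_0(|A|/d)^{1/4}\qquad\text{for all }A\subseteq S.$$

Subsets of regular sets are regular. Restoring the diagonal blocks shows that, on a regular set,

$$\Big|\sum_jx_j^\top a_j\Big|^2\lesssim d\sum_j|a_j|^2,\qquad\sum_j|x_jv|^2\lesssim d|v|^2.\tag{4}$$

**Lemma 2.** *For a suitable $c_0\lesssim1$, the event $\Omega$ that the whole train set is regular has probability $1-O(d^{-200})$.*

*Proof.* We use Guédon et al. (2017, Theorem 2.1, Case 1, with their $\sigma=p/4$ and $\lambda=p$).

> Let $p>8$ and $b\ge1$. Let $X_1,\dots,X_N$ be independent random vectors with $\mathbb P(|X_i\cdot v|\ge r)\le br^{-p}$ for all unit $v$ and $r>0$. Put $M=\max_i|X_i|$. There is $c=c(p,b)$ with the following property. If $s\le N$, $r>0$, and $q:=c(N^{-p}+N^2r^{-p})<1/32$, then with probability at least $1-\sqrt q$, every principal submatrix of $(X_i\cdot X_j\,1_{i\ne j})$ of size at most $s$ has operator norm at most $c\big(\sqrt q\,M^2+(r+(sN)^{1/4})M+(sN)^{1/2}\big)$.

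Pad with zero vectors so that $N\asymp d$, and take $p=2000$ and $r=d^{1/4}$. A union bound over $s$ proves the lemma for $k=1$, with failure probability $O(d^{-248})$.

For general $k$ and $\pi\in\{1,\dots,k\}^N$, let $P_\pi$ keep coordinate $\pi_i$ of each block $i$. Since the diagonal blocks vanish, $\mathsf G$ is $k^2$ times the average of $P_\pi\mathsf GP_\pi$ over $\pi$. For each $\pi$, consider the largest amount by which a submatrix of $P_\pi\mathsf GP_\pi$ exceeds the $k=1$ bound. This excess is surely $O(d)$, and it is nonzero with probability $O(d^{-248})$. By Markov's inequality, its average over $\pi$ is at most $d^{-1/4}$ with probability $1-O(d^{-200})$. ∎

### A.3. Stability on any spacetime

Put $w_{n,T}=0$ and

$$\Delta_t=\frac1d\sum_nw_{n,t},\qquad\tau_t=\sum_{s<t}\Delta_s\le\kappa^2,\qquad\sigma_t=\tau_t+\Delta_t/2.$$

For $s<t$ we have $\Delta_s+\dots+\Delta_t\le2(\sigma_t-\sigma_s)$. For an array $b_{j,t}\in\mathbb R^k$, define the discounted norm

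$$[b]_\lambda^2=\sum_{j,t}w_{j,t}e^{-2\lambda\sigma_t}|b_{j,t}|^2.$$

**Lemma 3.** *Let $S$ be regular, let $\|D_{j,t}\|_{\rm op}\le\kappa$, and suppose that $y_0=0$ and*

$$y_{t+1}=y_t-\frac1d\sum_{j\in S}w_{j,t}\,x_j^\top(D_{j,t}x_jy_t+b_{j,t}).\tag{5}$$

*(a) Then $[(x_jy_t)]_0+\sqrt d\,\max_t|y_t|\lesssim[b]_0$.*

*(b) There is $\lambda_0\lesssim1$ such that, if $b$ vanishes on row $i\in S$, then $e^{-\lambda\sigma_t}|x_iy_t|\lesssim\lambda^{-1/8}[b]_\lambda$, uniformly in $\lambda\ge\lambda_0$.*

*Proof.* Write $p_{j,t}=x_jy_t$ and $f=Dp+b$. Then

$$p_{i,t}=-(\mathcal Nf)_{i,t}-\frac{x_ix_i^\top}d\sum_{s<t}w_{i,s}f_{i,s},\qquad(\mathcal Nf)_{i,t}:=\sum_{j\in S}\sum_{s<t}\mathsf G_{ij}w_{j,s}f_{j,s}.$$

*Short windows.* Let $W$ be an interval of length $r$, and let $\mathcal N_W$ restrict $\mathcal N$ to times with $\sigma_s,\sigma_t\in W$. We claim that

$$[\mathcal N_Wf]_0+\max_{i,t}|(\mathcal N_Wf)_{i,t}|\lesssim r^{1/8}[f]_0.\tag{6}$$

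We may assume that $W$ contains two times. Then the sum $\mu$ of $\Delta_t$ over its times is $\lesssim\min(r,1)$. Call a row *heavy* if its weights in $W$ sum to more than $\sqrt\mu$. At most $\sqrt\mu\,d$ rows are heavy.

Let $a_j$ be the sum of $w_{j,s}f_{j,s}$ over any set of times in $W$. By Cauchy–Schwarz, $a$ has norm $\lesssim[f]_0$ on the heavy rows and $\lesssim\mu^{1/4}[f]_0$ on the others. Apply regularity to the heavy rows, if any, together with row $i$, and use $\|\mathsf G_S\|_{\rm op}\lesssim1$ for the rest. This gives $|(\mathsf Ga)_i|\lesssim\mu^{1/8}[f]_0$, which is the pointwise bound in (6).

If $a'$ is formed in the same way from $f'$, the same split gives $|a'\cdot\mathsf Ga|\lesssim\mu^{1/8}[f]_0[f']_0$. Hence the part of $\mathcal N_W$ leading from the left half of $W$ to the right half has norm $\lesssim r^{1/8}$. Now recurse on the halves. The parts at depth $q$ act on disjoint sets of times, and $\sum_q(2^{-q}r)^{1/8}\lesssim r^{1/8}$. Pairs with $\sigma_s=\sigma_t$ carry no weight. This proves (6).

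*Discounting.* Cut the $\sigma$-axis into intervals of length $1/\lambda$. By (6), the part of $\mathcal N$ between intervals $q$ apart has discounted norm $\lesssim e^{-q}((q+1)/\lambda)^{1/8}$, and likewise pointwise. Summing over $q\ge0$,

$$[\mathcal Nf]_\lambda+\max_{i,t}e^{-\lambda\sigma_t}|(\mathcal Nf)_{i,t}|\lesssim\lambda^{-1/8}[f]_\lambda.\tag{7}$$

*Closing the estimate.* Let tildes denote multiplication by $e^{-\lambda\sigma_t}$, and put $h=\mathcal Nf$. Since $\sigma$ is nondecreasing, Grönwall's inequality along row $i$ gives

$$|\tilde p_{i,t}|\lesssim|\tilde h_{i,t}|+\sum_{s<t}w_{i,s}\big(|\tilde h_{i,s}|+|\tilde b_{i,s}|\big),$$

uniformly in $\lambda$. Thus $[p]_\lambda+[f]_\lambda\lesssim\lambda^{-1/8}[f]_\lambda+[b]_\lambda$. For $\lambda\ge\lambda_0$ we absorb the first term on the right. Part (b) follows from the last display and (7). For (a), take $\lambda=\lambda_0$, so that the discounted and undiscounted norms are comparable, and use (4) to get $|y_t|\lesssim[f]_0/\sqrt d$. ∎

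We say that a path has *residual* $b$ if it obeys an SGD recursion, or a linearized one, with an extra term $-\frac1d\sum_jw_{j,t}x_j^\top b_{j,t}$. Its difference from the exact solution with the same start and the same external forces obeys (5), with $D_{j,t}$ an average of Hessians. So Lemma 3 bounds that difference.

## B. Deleting a Datapoint

A *run* is SGD on a fixed subset $S$ of the rows, possibly with a deterministic *kick* of norm at most $1$ added to one iterate. A superscript $(n)$ denotes the same run without row $n$. Write

$$\psi_{n,t}=\nabla\ell_n(x_n\theta_t),\qquad D_{n,t}=\nabla^2\ell_n(x_n\theta_t),\qquad R_{t,s}=\frac{\partial\theta_t}{\partial\theta_{s+1}}\quad(s<t),$$

and set $R_{t,s}=0$ for $t\le s$.

Suppose $S$ is regular. Then (4) gives $|\theta_t|\lesssim1$. Apply Lemma 3(a) to $(R_{t,s}v-v)1_{t>s}$, with $b_{j,t}=D_{j,t}x_jv\,1_{t>s}$. Apply it also to $\delta=\theta-\theta^{(n)}$, with coefficient $0$ and forcing $\psi_{n,t}$ on row $n$. We obtain

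$$\|R_{t,s}\|_{\rm op}\lesssim1,\quad[(x_jR_{t,s}v)]_0\lesssim\sqrt d\,|v|,\quad|\delta_t|\lesssim d^{-1/2},\quad[(x_j\delta_t)]_0\lesssim1.\tag{8}$$

We redefine $R$ to be $0$ when $S$ is not regular. Then $\|R\|_{\rm op}\lesssim1$ surely, and $R^{(n)}$ remains independent of $z_n$.

Pathwise statements below are made on $\Omega$. We write $X\prec a$, or $X=O_\prec(a)$, if $\|X1_\Omega\|_p\le c_{p,\varepsilon'}d^{\varepsilon'}a$ for all $p$ and all $\varepsilon'>0$, uniformly in all indices. This relation is preserved by products and by maxima over polynomially many indices.

Bounded gradients give $|\theta_t|\lesssim\sqrt d$ surely. Every function of a run that we integrate off $\Omega$ is surely $O(d^{10})$. So $\Omega^c$ contributes $O(d^{-90})$ to expectations and $L^2$ norms, and we absorb this into the stated errors.

We use the Efron–Stein inequality in the form

$$\|f-\mathbb Ef\|_2^2\le\sum_n\|f-f^{(n)}\|_2^2,$$

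where $f$ takes values in a Euclidean space and each $f^{(n)}$ is any function of the datapoints other than $z_n$.

### B.1. Perturbations spread over the rows

**Lemma 4.** *In any run, if $|v|\le1$ and $v$ is independent of the run's datapoints, then $\max_{j\in S,\,s<t}|x_jR_{t,s}v|\prec1$.*

*Proof.* Fix $s$. Put $y_t=R_{t,s}v$, $y^i_t=R^{(i)}_{t,s}v$, and

$$\Lambda=\max_{j,t}e^{-\lambda\sigma_t}|x_jy_t|,\qquad Z=\max_{i,t}|x_iy^i_t|.$$

Each $y^i_t$ is bounded and independent of $x_i$, so $Z\prec1$.

The difference $y-y^i$ obeys (5), with coefficients $D^{(i)}_{j,t}$ on rows $j\ne i$ and $D_{i,t}$ on row $i$. Its forcing is $b'+b''$, where

$$b'_{j,t}=(D_{j,t}-D^{(i)}_{j,t})\,x_jy_t\,1_{j\ne i},\qquad b''_{j,t}=D_{i,t}\,x_iy^i_t\,1_{j=i}.$$

The last bound in (8) gives $[b']_\lambda\lesssim\Lambda$, uniformly in $\lambda$. Also $[b'']_0\lesssim Z$. Apply Lemma 3(b) to the response to $b'$. Apply Lemma 3(a) and $|x_i|\lesssim\sqrt d$ to the response to $b''$. Then

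$$e^{-\lambda\sigma_t}|x_iy_t|\lesssim Z+\lambda^{-1/8}\Lambda.$$

Maximize over $i,t$ and take $\lambda$ to be a large constant. This gives $\Lambda\lesssim Z$. ∎

### B.2. First-order expansions

Fix $n\in S$, and define

$$\delta^\circ_t=-\frac1d\sum_{s<t}w_{n,s}R^{(n)}_{t,s}x_n^\top\psi_{n,s}.$$

Since $\psi$ is bounded, Lemma 1(b) shows that any linear map $B$ determined by the other datapoints satisfies

$$\|B\delta^\circ_t\|_2\lesssim\|B\|_2/d.\tag{9}$$

**Lemma 5.** *In any run:*

*(a) $|\delta_t-\delta^\circ_t|\prec1/d$, and $|x_j\delta_t|\prec d^{-1/2}$ for $j\in S\setminus\{n\}$.*

*(b) With $\|\mathcal E\|_{\rm op}\prec d^{-1/2}$,*

$$R_{t,s}=R^{(n)}_{t,s}-\frac1d\sum_{s<u<t}w_{n,u}R^{(n)}_{t,u}x_n^\top D_{n,u}x_nR_{u,s}+\mathcal E.$$

*In particular, $|R_{t,s}-R^{(n)}_{t,s}|\prec1$.*

*(c) For deterministic $B$, $\|B(\theta_t-\mathbb E\theta_t)\|_2\lesssim(|B|+d^\varepsilon\|B\|_{\rm op})/\sqrt d$.*

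*(d) If the run has no kick and $v,v'$ are deterministic unit vectors, then $\|v'\cdot(R_{t,s}-\mathbb ER_{t,s})v\|_2\lesssim\rho$.*

*Proof.* (a) Apply Lemma 4 to the run without $n$ and the rows of $x_n/(\kappa\sqrt d)$. It gives $|x_j\delta^\circ_t|\prec d^{-1/2}$ for $j\ne n$. Regard $-w_{n,t}x_n^\top\psi_{n,t}/d$ as an external force on that run. Then $\theta$ is the exact forced solution. By Taylor's theorem, $\theta^{(n)}+\delta^\circ$ is a solution with residual $|b_{j,t}|\lesssim|x_j\delta^\circ_t|^2\prec1/d$. Thus $[b]_0\prec d^{-1/2}$, and Lemma 3(a) gives the first claim. The second follows because $|x_j|\lesssim\sqrt d$.

(b) For any $v$, the path $y_t=R_{t,s}v$ obeys the linearized recursion of the run without $n$. It has external force $-w_{n,t}x_n^\top D_{n,t}x_ny_t/d$ and residual $b_{j,t}=(D_{j,t}-D^{(n)}_{j,t})x_jy_t$. Variation of constants gives the two explicit terms. By (8),

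$$[b]_0\lesssim\sqrt d\,|v|\max_{j\ne n,\,t}|x_j\delta_t|.$$

Lemma 3(a) and part (a) now bound $\mathcal Ev$ simultaneously for all $v$. For the last claim, the explicit sum has Frobenius norm $\lesssim1$, and $|\mathcal E|\le\sqrt d\,\|\mathcal E\|_{\rm op}$.

(c) Apply Efron–Stein, using (9) and part (a).

(d) Let $\theta'$ be the run with kick $hv$ added to $\theta_{s+1}$, where $h=d^{-1/4}$. By Lemma 4, $\theta_t+hR_{t,s}v$ solves the kicked recursion with residual entries $\prec h^2$. So $|\theta'_t-\theta_t-hR_{t,s}v|\prec h^2$. Applying (c) to both runs bounds the standard deviation of $v'\cdot R_{t,s}v$ by a constant times $d^\varepsilon(h+d^{-1/2}/h)$. ∎

### B.3. Mean gradients are affine in the fluctuation

**Lemma 6.** *Let $z$ be admissible and independent of a run $\theta$.*

*(a) Let $F$ take $k\times k$ matrix values, with $\|F\|_*\le1$, and put $M(\theta)=\mathbb E_z[x^\top F(x\theta,z)x]$. Then $\|M(\theta)-\mathbb EM(\theta)\|_2\lesssim\rho\sqrt d$.*

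*(b) Let $F$ take values in $\mathbb R^k$, with $\|F\|_*+\sum_u\|\partial_uF\|_*\le1$. Put $v(\theta)=\mathbb E_z[x^\top F(x\theta,z)]$, and let $M_u$ be the matrix of (a) for $\partial_uF$. Then*

$$\Big\|v(\theta)-\mathbb Ev(\theta)-\sum_u\mathbb E[M_u(\theta)]\,(\theta_u-\mathbb E\theta_u)\Big\|_2\lesssim\rho.$$

*Proof.* The statements involve only the law of $z$, so we may take $z$ independent of the whole train set. Then $|x\delta_u|\prec d^{-1/2}$ and $|x(\delta_u-\delta^\circ_u)|\prec1/d$. Taylor's theorem gives

$$F(x\theta,z)-F(x\theta^{(n)},z)=\sum_u\partial_uF(x\theta^{(n)},z)[x\delta^\circ_u]+O_\prec(1/d).\tag{10}$$

(a) By (10) and Lemma 1(a), $M(\theta)-M(\theta^{(n)})$ equals $\sum_uJ_u\delta^\circ_u$ up to an error $\lesssim d^{-1/2+\varepsilon}$ in $L^2$. Here

$$J_uy=\mathbb E_z\big[x^\top\,\partial_uF(x\theta^{(n)},z)[xy]\,x\big].$$

The map $J_u$ does not involve $z_n$, and Lemma 1(c) gives $\sum_u\|J_u\|_2\lesssim d^{3/4}$. By (9), $\|M(\theta)-M(\theta^{(n)})\|_2\lesssim\rho$. Efron–Stein gives the claim.

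(b) Let $f(\theta)=v(\theta)-\sum_u\bar M_u\theta_u$, with $\bar M_u=\mathbb EM_u(\theta)$ held fixed. By (10) and Lemma 1(a),

$$f(\theta)-f(\theta^{(n)})=\sum_u\big(M_u(\theta^{(n)})-\bar M_u\big)\delta^\circ_u$$

up to an error $\lesssim d^{-1+\varepsilon}$ in $L^2$. Part (a) and its proof give $\sum_u\|M_u(\theta^{(n)})-\bar M_u\|_2\lesssim\rho\sqrt d$. By (9), $\|f(\theta)-f(\theta^{(n)})\|_2\lesssim\rho/\sqrt d$. Apply Efron–Stein again. ∎

## C. Proofs of the Main Results

### C.1. Bounds on the mean-field solution

**Lemma 7.** *We have $\|K_{t,s}\|_{\rm op}\lesssim1$. Uniformly in $n,t,a,b$,*

$$\|\Psi^n_t\|_*+\|\Psi^n_a\Psi_b^{n\top}\|_*+\sum_u\|\partial_u\Psi^n_t\|_*+\sum_u\|H^n_{t,u}\|_{\rm op}+\|C^n_{a,b}\|_{\rm op}\lesssim1.$$

*Moreover, $\|F\circ U^n\|_*\lesssim\|F\|_*$.*

*Proof.* We show by induction on $t$ that $\|K_{t,s}\|_{\rm op}\le2e^{\lambda(\tau_t-\tau_{s+1})}$ for a large constant $\lambda$. Assume this through time $t$. Differentiating (2) and applying Grönwall's inequality gives, uniformly in $\lambda$,

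$$|\partial_u\Psi^n_t|\lesssim(1_{u=t}+w_{n,u})\,e^{\lambda(\tau_t-\tau_u)}\qquad(u\le t).$$

By Lemma 1(a), $\|H^n_{t,u}\|_{\rm op}$ obeys the same bound. Hence $\|K_{t+1,s}-K_{t,s}\|_{\rm op}\lesssim\Delta_te^{\lambda(\tau_t-\tau_{s+1})}$, and likewise at earlier times. Summing and comparing with an integral,

$$\|K_{t+1,s}\|_{\rm op}\le1+c\lambda^{-1}e^{\lambda(\tau_{t+1}-\tau_{s+1})}.$$

The induction closes for $\lambda\ge c$.

For $j\le4$, let $A_j(t)$ be the sum, over all $j$-tuples of times, of the supremum of the corresponding derivative of $U^n_t$. Suppose $A_1,\dots,A_{j-1}\lesssim1$. By the chain rule, the analogous sum for $\Psi^n_t$ is $\lesssim A_j(t)+1$. So (2) gives $A_j(t)\lesssim1+\sum_{s<t}w_{n,s}A_j(s)$, whence $A_j\lesssim1$. The remaining claims follow from the chain and product rules, the boundedness of $\Psi$, and Lemma 1(a). ∎

### C.2. Proof of Theorem 1

Now let $\theta$ be the full run without a kick. Define

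$$\alpha_t=\max_{s\le t}|\mathbb E\theta_s-m_s|,\qquad\beta_t=\max_{s<u\le t}\frac{|\mathbb ER_{u,s}-K_{u,s}|}{\sqrt d},$$

with $\beta_0=0$. Let $\gamma_t$ be the supremum of the left side of Theorem 1(a), over admissible test points and over $F$ with $\|F\|_*\le1$ that involve only times $\le t$. These quantities are finite and nondecreasing. Put

$$e_t=\rho+\alpha_t+\beta_t+\gamma_t,\qquad\bar e_t=\rho+\sum_{a<t}\Delta_ae_a.$$

We will show that $e_t\lesssim\bar e_t$. Write $\mathbb E_n$ for averaging over $z_n$ alone. Write $\hat U,\hat\Psi$ for $U^n,\Psi^n$ evaluated at $(x_n\theta^{(n)},z_n)$, and likewise for their derivatives.

**Step 1: one row.** Let $z$ be admissible and independent of the datapoints other than $z_n$; we allow $z=z_n$. If $B$ is deterministic with $\|B\|_{\rm op}\lesssim1$, then for $s<u\le t$,

$$\big\|x(R^{(n)}_{u,s}-K_{u,s})Bx^\top\big\|_2\lesssim d(\beta_t+\rho).\tag{11}$$

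To see this, condition on $z$ and use Lemma 5(d) to replace $R^{(n)}$ by its mean. Then use Lemma 1(b) together with $|\mathbb ER-\mathbb ER^{(n)}|\lesssim d^\varepsilon$, from Lemma 5(b).

Put $r_{t,s}=x_nR^{(n)}_{t,s}x_n^\top/d$. Lemma 5(a) gives

$$x_n\theta_t=x_n\theta^{(n)}_t-\sum_{s<t}w_{n,s}r_{t,s}\psi_{n,s}+O_\prec(d^{-1/2}).$$

Compare this with (2). The gradients and the kernels are bounded, so (11) and Grönwall's inequality yield

$$\|x_n\theta_t-\hat U_t\|_2+\|\psi_{n,t}-\hat\Psi_t\|_2\lesssim\beta_t+\rho.\tag{12}$$

By (8), replacing $\theta$ by $\theta^{(n)}$ in the definition of $\gamma_t$ changes it by $O(d^{-1/2})$. After that replacement, $z_n$ can serve as the test point. Lemma 7 shows that $\Psi^n_t$, $\partial_u\Psi^n_t$, and $\Psi^n_a\Psi_b^{n\top}$ are valid observables. Combining (12), Lemma 1(a), and Lemma 6(a) for the run without $n$, we get

$$|\mathbb E[x_n^\top\psi_{n,t}]-G^n_t|\lesssim e_t,\tag{13}$$

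$$\sum_u\big\|\mathbb E_n[x_n^\top(\partial_u\hat\Psi_t)x_n]-H^n_{t,u}\big\|_2\lesssim\sqrt d\,e_t,\tag{14}$$

$$\big\|\mathbb E_n[x_n^\top\psi_{n,a}\psi_{n,b}^\top x_n]-C^n_{a,b}\big\|_2\lesssim\sqrt d\,(e_a+e_b).\tag{15}$$

Summing (13) with the weights $w_{n,t}/d$ gives $\alpha_t\lesssim\bar e_t$.

**Step 2: the propagator.** Fix $s$ and let $P_t=x_nR_{t,s}$, so that $|P_t|\lesssim\sqrt d$. By Lemma 5(b),

$$P_t=x_nR^{(n)}_{t,s}-\sum_{s<u<t}w_{n,u}r_{t,u}D_{n,u}P_u+O_\prec(1).$$

Differentiating (2) shows that $P'_t=\sum_{s<u\le t}(\partial_u\hat U_t)x_nR^{(n)}_{u,s}$ obeys this recursion exactly, with $x_nK_{t,u}x_n^\top/d$ in place of $r_{t,u}$ and $\nabla^2\ell_n(\hat U_u)$ in place of $D_{n,u}$. By (11), (12), and Grönwall's inequality,

$$\Big\|D_{n,t}x_nR_{t,s}-\sum_{s<u\le t}(\partial_u\hat\Psi_t)x_nR^{(n)}_{u,s}\Big\|_2\lesssim\sqrt d\,e_t.$$

Multiply by $x_n^\top$, take expectations, and apply Lemma 1(a). In the sum, average over $z_n$ first and use (14) with $\|R^{(n)}\|_{\rm op}\lesssim1$. Finally replace $\mathbb ER^{(n)}$ by $K$, using $\sum_u\|H^n_{t,u}\|_{\rm op}\lesssim1$. The result is

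$$\Big|\mathbb E[\nabla^2l_n(\theta_t)R_{t,s}]-\sum_{s<u\le t}H^n_{t,u}K_{u,s}\Big|\lesssim\sqrt d\,e_t.$$

Since $R_{t+1,s}=R_{t,s}-\frac1d\sum_nw_{n,t}\nabla^2l_n(\theta_t)R_{t,s}$, comparison with (3) gives $\beta_t\lesssim\bar e_t$.

**Step 3: approximate integration by parts.** Let $\tilde\theta=\theta-\mathbb E\theta$ and

$$\zeta_{n,a}=x_n^\top\psi_{n,a}-\mathbb E[x_n^\top\psi_{n,a}]-\sum_{u\le a}H^n_{a,u}\tilde\theta_u.$$

By (1) and the recursion for $K$, we have exactly

$$\tilde\theta_{t'}=-\frac1d\sum_n\sum_{a<t'}w_{n,a}K_{t',a}\zeta_{n,a}.\tag{16}$$

Fix a test point $z$ and a scalar function $f(g,z)$ involving only times $\le t$, with

$$\sup|f|+\sum_s\sup|\partial_sf|+\sum_{s,u}\sup|\partial_s\partial_uf|\le1.$$

Write $f$ and $f^{(n)}$ for its values at $x\theta$ and $x\theta^{(n)}$, and regard $\partial_sf$ as a column vector. We claim that for $t'\le t$,

$$\Big\|\mathbb E[x\tilde\theta_{t'}f\mid z]-\sum_sxV_{t',s}x^\top\,\mathbb E[\partial_sf\mid z]\Big\|_2\lesssim\bar e_t.\tag{17}$$

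We evaluate $\mathbb E[xK_{t',a}\zeta_{n,a}f\mid z]$ by writing $f=f^{(n)}+(f-f^{(n)})$.

*The term with $f^{(n)}$.* Since $f^{(n)}$ does not involve $z_n$, we may replace $\zeta_{n,a}$ by $\mathbb E_n\zeta_{n,a}$. That vector is independent of $x$, so the term has $L^2$ norm $\lesssim\|\mathbb E_n\zeta_{n,a}\|_2$.

To bound this norm, replace $\psi_{n,a}$ by $\hat\Psi_a$ and $\tilde\theta$ by $\tilde\theta^{(n)}=\theta^{(n)}-\mathbb E\theta^{(n)}$. By (12), Lemma 1(a), and (8), the cost is $\lesssim e_a$. By Lemma 6(b), what remains is within $O(\rho)$ in $L^2$ of

$$\sum_u\big(\mathbb E[x_n^\top(\partial_u\hat\Psi_a)x_n]-H^n_{a,u}\big)\tilde\theta^{(n)}_u.$$

These deterministic matrices have operator norms summing to $O(1)$. By (14), their Frobenius norms sum to $O(\sqrt d\,e_a)$. Lemma 5(c) therefore gives $\|\mathbb E_n\zeta_{n,a}\|_2\lesssim e_a$.

*The term with $f-f^{(n)}$.* The last two summands of $\zeta_{n,a}$ are bounded on $\Omega$, and $|\delta_s|\lesssim d^{-1/2}$. By the fourth moment bound on $x$, they contribute $O(d^{-1/2})$. For the first summand, use expansion (10) and $|xK_{t',a}x_n^\top|\prec\sqrt d$. Up to $O(d^{-1/2+\varepsilon})$ in $L^2$, we are left with

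$$-\frac1d\sum_s\sum_{b<s}w_{n,b}\,\mathbb E\Big[xK_{t',a}\,\mathbb E_n[x_n^\top\psi_{n,a}\psi_{n,b}^\top x_n]\,R^{(n)\top}_{s,b}x^\top\,\partial_sf^{(n)}\ \Big|\ z\Big].$$

We make three replacements in turn. The sums over $s$ are controlled by the derivative bounds on $f$.

1. Replace the inner expectation by $C^n_{a,b}$. By (15) and Lemma 1(b), this costs $\lesssim\sum_{b<t}w_{n,b}(e_a+e_b)$.
2. Replace $R^{(n)}_{s,b}$ by $K_{s,b}$. By (11), this costs $\lesssim\beta_t+\rho$.
3. Replace $\partial_sf^{(n)}$ by $\partial_sf$. By (8), this costs $\lesssim d^{-1/2}$.

Now multiply by $-w_{n,a}/d$ and sum as in (16). By the formula for $V$ in (3), the main terms give the sum in (17). The errors total at most a constant times

$$\beta_t+\rho+\frac1d\sum_n\sum_{a<t}w_{n,a}\Big(e_a+\sum_{b<t}w_{n,b}e_b\Big)\lesssim\bar e_t,$$

by Step 2 and the bound on row sums. This proves (17).

**Step 4: Gaussian interpolation.** Let $F$ be as in the definition of $\gamma_t$. Put $Y=x\tilde\theta$ and $Y'=x(\phi-m)$, and for $0\le\omega\le\pi/2$ let

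$$\Phi(\omega)=\mathbb E\big[F(x\,\mathbb E\theta+Y\sin\omega+Y'\cos\omega,\ z)\mid z\big].$$

Then

$$\Phi'(\omega)=\sum_{t'}\mathbb E\big[\partial_{t'}F\cdot(Y_{t'}\cos\omega-Y'_{t'}\sin\omega)\mid z\big].$$

For the $Y'$ terms, use Gaussian integration by parts. For the $Y$ terms, apply (17) to each component of $\partial_{t'}F$, averaged over $\phi$ and viewed as a function of $(x\theta,z)$. Both produce

$$\sin\omega\cos\omega\sum_{t',s}\big\langle xV_{t',s}x^\top,\ \mathbb E[\partial_{t'}\partial_sF\mid z]\big\rangle,$$

with opposite signs. The errors are summable over $t'$ because $\|F\|_*\le1$. Hence $\|\Phi(\pi/2)-\Phi(0)\|_2\lesssim\bar e_t$. Replacing $x\,\mathbb E\theta$ by $xm$ in $\Phi(0)$ costs $\lesssim\alpha_t$. Thus $\gamma_t\lesssim\bar e_t$.

**Step 5: conclusion.** We have shown that $e_t\lesssim\rho+\sum_{a<t}\Delta_ae_a$. Grönwall's inequality gives $e_T\lesssim\rho$, which proves (a) and (c). For (b), use (12) to replace $x_n\theta$ by $\hat U$. Then apply the bound on $\gamma_T$ to $F\circ U^n$, as in Step 1.

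For the test average in (d), equations (10) and (9) show that deleting row $n$ changes it by $\lesssim d^{-1+\varepsilon}$ in $L^2$. Apply Efron–Stein.

For the train average, compare with $\frac1N\sum_{j\ne n}F(x_j\theta^{(n)},z_j)$. The omitted term has $L^2$ norm $\lesssim1/N$, because $\|x_n\theta^{(n)}_t\|_2+\|x_n\delta_t\|_2\lesssim1$. By Lemma 5(a), the other terms change in total by

$$\sum_uv_u\cdot\delta_u+O_\prec(1/d),\qquad v_u=\frac1N\sum_{j\ne n}x_j^\top\partial_uF(x_j\theta^{(n)},z_j).$$

The vector $v_u$ does not involve $z_n$, and (4) gives $|v_u|\lesssim\sqrt{d/N}\,\sup|\partial_uF|$. By (9) and Lemma 5(a), the whole change is $\lesssim d^\varepsilon/N$ in $L^2$. Efron–Stein completes the proof. ∎

### C.3. Proofs of the corollaries

**Corollary 1.** Apply Theorem 1(a), (b), and (d) to $F=\ell(g_t)$. The gap is within $O(\rho)$ in $L^2$ of $\frac1N\sum_n\mathbb E[l_n(\phi_t)-l_n(\phi^n_t)]$. Now write $l_n(\phi_t)-l_n(\phi^n_t)=\bar G^n_t\cdot(\phi_t-\phi^n_t)$ and substitute the definition of $\phi^n_t$. ∎

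**Corollary 2.** The difference $\delta=\theta-\theta^{(n)}$ obeys the recursion for $\hat\delta^n$ with residual $|b_{j,t}|\lesssim|x_j\delta_t|^2\prec1/d$. By Lemma 3, $|\delta_t-\hat\delta^n_t|\prec1/d$. Hence

$$l_n(\theta_t-\hat\delta^n_t)=l_n(\theta^{(n)}_t)+O_\prec(d^{-1/2}).$$

Also $|l(\theta^{(n)}_t)-l(\theta_t)|\lesssim d^{-1/2}$ on $\Omega$. It remains to average $Y_n=l_n(\theta^{(n)}_t)-l(\theta^{(n)}_t)$.

For $j\ne n$, define $Y_n^{(j)}$ by also deleting row $j$. Since $\mathbb E_nY_n=\mathbb E_nY_n^{(j)}=0$, and symmetrically in $j$,

$$|\mathbb E[Y_nY_j]|=\big|\mathbb E[(Y_n-Y_n^{(j)})(Y_j-Y_j^{(n)})]\big|\lesssim1/d.$$

The last bound uses (8) and the independence of each datapoint from the runs that omit it. Since $\|Y_n\|_2\lesssim1$, we get $\|\frac1N\sum_nY_n\|_2\lesssim d^{-1/2}$. So the estimator's error, restricted to $\Omega$, has $L^2$ norm $\lesssim d^{-1/2+\varepsilon/2}$. Markov's inequality and Lemma 2 finish the proof. ∎

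**Corollary 3.** Work on $\Omega$. Interpolate the merged run by

$$\vartheta_{t+1}=\vartheta_t-\frac1d\sum_jw_{j,t}x_j^\top f_{j,t},\qquad f_{j,t}=\nabla\ell_j(x_j\vartheta_{\underline t}),$$

where $\underline t$ is the first time in $t$'s block. If $w_{j,t}>0$, then row $j$ was not used earlier in that block. So $x_j(\vartheta_{\underline t}-\vartheta_t)$ equals $(\mathcal Nf)_{j,t}$ with $\mathcal N$ restricted to the block. The blocks are disjoint, and each lies in a $\sigma$-window of length $\mu$. By (6), $\vartheta$ solves (1) with residual $[b]_0\lesssim\mu^{1/8}[f]_0\lesssim\mu^{1/8}\sqrt d$. Apply Lemma 3(a). ∎

### C.4. Proof of Remark 2

Conditional on the sampled indices, the capped schedule has row sums at most $\kappa L$, so Theorem 1 applies.

Now fix a regular train set, and let $y_t$ be the difference between the capped and uncapped runs with the same indices. Given the past, $y_{t+1}-y_t=-\eta\,x_j^\top a_j$ for a uniform index $j$, where

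$$|a_j|\lesssim|x_jy_t|+1\{j\text{ has reached its cap}\}.$$

At most $T/L$ rows reach the cap, so (4) gives $\sum_j|a_j|^2\lesssim d(|y_t|^2+1/L)$. By (4) again, the increment's conditional mean has norm $\lesssim(|y_t|^2+1/L)^{1/2}/d$. Its conditional mean square is $\lesssim(|y_t|^2+1/L)/d$. Thus

$$\mathbb E|y_{t+1}|^2\le(1+c/d)\,\mathbb E|y_t|^2+\frac{c}{dL},$$

with $c$ independent of $L$. Since $T\le\kappa d$, we conclude that $\mathbb E|y_t|^2\lesssim1/L$. ∎
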